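\documentclass{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bI}{\bs{I}}
\newcommand{\bO}{\bs{O}}
\newcommand{\bV}{\bs{V}}
\newcommand{\bW}{\bs{W}}
\newcommand{\bb}{\bs{b}}
\newcommand{\be}{\bs{e}}
\newcommand{\br}{\bs{r}}
\newcommand{\bt}{\bs{t}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bxi}{\bs{\xi}}
\newcommand{\bnu}{\bs{\nu}}
\newcommand{\one}{\bs{1}}
\newcommand{\hx}{\widehat{\bx}}
\newcommand{\hw}{\widehat{\bw}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
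\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}

\title{Associative memory and random eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ``Associative memory and dead neurons,'' Vladimir Fanaskov and Ivan Oseledets showed that a ReLU associative memory keeps a single pattern when the spectral radius of its weights is below one, and that dead neurons shrink the spectrum of Gaussian weights. We ask how much capacity a better spectrum can buy. To isolate its role, we leave the spectrum and the bias arbitrary and draw the eigenvectors uniformly at random. For $N$ neurons we prove that: (i) the expected number of memories is at most $CN^{9/2}$ with an absolute constant $C$, whether or not the energy is bounded from below; (ii) with high probability all memories, apart from explicit degenerate ones, have rectified Gaussian activities; (iii) for a positive bias both statements extend to all steady states and to non-symmetric weights. The proof is non-asymptotic and uses no information about eigenvalues. It is essential that the bias does not depend on the weights: if it is chosen to make the all-ones vector a steady state, the expected number of memories can be exponential.
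\end{abstract}

\section{Introduction}
\label{section:introduction}

A recurrent network serves as an associative memory by relaxing from a corrupted input to a stable steady state \cite{hopfield1984}. The number of such states limits how much it can store. The model of Krotov and Hopfield \cite{krotov2020}, \cite{krotov2021} admits the usual activation functions of deep learning, so one can ask about this number for $\relu$.

Fanaskov and Oseledets \cite{fanaskov2024} made two observations that tie the question to the spectrum of the weights. The first is that a $\relu$ network with spectral radius below one has a single memory. For this reason they caution against restricting the weights to keep the energy bounded \cite[Appendix C]{fanaskov2024}. The second is that removing $k$ dead neurons from a matrix of the Gaussian orthogonal ensemble (GOE) shrinks its spectrum by the factor $\sqrt{1-k/N}$, so large weights are compatible with stability \cite[Proposition 3]{fanaskov2024}. There are $2^N$ possible sets of dead neurons, which suggests a question. \emph{Is there a spectrum that gives a $\relu$ memory exponential capacity by itself, with no help from the eigenvectors?}

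For neurons that saturate on both sides the answer is yes. Binary neurons have exponentially many stable states on average with Gaussian \cite{tanaka1980} or random orthogonal \cite{parisi1995} weights, and a similar calculation exists for sigmoids \cite{waugh1990}. We show that for $\relu$ the answer is no.

The closest earlier work concerns Lotka--Volterra systems, whose uninvadable equilibria satisfy the same equations as our steady states. The cavity method predicts rectified Gaussian abundances \cite{bunin2017}. This was proved in \cite{akjouj2023} for Wigner and Wishart matrices of norm below one, where the equilibrium is unique, and then for elliptic matrices in a regime of uniqueness \cite{gueddari2024}. General rotationally invariant matrices are proposed in \cite{akjouj2023} as a next step. Message passing is available for them \cite{fan2022}, but it describes the iterates of an algorithm and does not enumerate steady states.

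Enumeration is usually done with the Kac--Rice formula, one ensemble at a time. See \cite{wainrib2013}, \cite{replica2026}, \cite{equilibria2026} for random recurrent networks, \cite{fan2021} for its use to locate the low critical points of a free energy, and \cite{ros2023} for Lotka--Volterra systems. The exponentially many equilibria found in \cite{ros2023} occur with a mean interaction, which breaks rotational invariance. Finally, if the entries of the bias get independent random signs, Wendel's argument \cite{wendel1962} bounds the mean number of non-degenerate steady states by one. This average says nothing useful about a given bias (Example~\ref{ex:saddles}). We know of no earlier subexponential bound that covers an arbitrary spectrum and a given bias.

The article is arranged as follows:
\begin{enumerate}
\item In Section~\ref{section:capacity} we recall that nonzero memories have negative energy (Proposition~\ref{prop:energy}) and show on examples what a general bound has to exclude.
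\item Section~\ref{section:consequences} contains the main results. They hold for every $N$, spectrum and bias:
\begin{enumerate}
\item steady states of negative energy are dominated, up to a polynomial factor, by a model in which Gaussian noise replaces the network (Proposition~\ref{prop:comparison});
\item the expected capacity is at most $CN^{9/2}$ (Proposition~\ref{prop:capacity});
\item the activities and the fraction of dead neurons follow a rectified Gaussian law with error $O(N^{-1/3})$ (Proposition~\ref{prop:profile}).
\end{enumerate}
\item In Section~\ref{section:many} we give lower bounds. In particular, capacity can be unbounded for a fixed bias and exponential for a bias tied to the weights (Proposition~\ref{prop:lower}).
\end{enumerate}

\section{Capacity and the spectrum}
\label{section:capacity}

We use the $\relu$ model of \cite[Appendix C]{fanaskov2024}. With $\bx=\relu(\by)$ and $\bA=\bI-\bW$, its dynamics and energy are
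\begin{align}
&\dot{\by}=\bW\relu(\by)-\by+\bb,\qquad \by\in\R^N,\label{eq:dynamics}\\
&E(\by)=\tfrac12\bx^\top\bA\bx-\bb^\top\bx.\label{eq:energy}
\end{align}
We call (\ref{eq:energy}) the energy even when $\bW$ is not symmetric. A \emph{memory} is an asymptotically stable steady state, and the \emph{capacity} is the number of memories.

We write $S=\{i:y_i>0\}$ for the alive neurons, $D$ for the dead ones, and $k=|D|$. Vectors indexed by $S$ or $D$ are extended by zeros when needed. The Euclidean norm is $\|\cdot\|$, a hat denotes normalization to unit length, $\Phi$ is the standard normal distribution function, and $\bz$ is a standard Gaussian vector in $\R^N$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

At a steady state $\by=\bx-(\bA\bx-\bb)$. So steady states with alive set $S$ correspond to vectors $\bx$ supported on $S$ for which $\bw=\bA\bx$ satisfies
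\begin{equation}
\label{eq:steady}
\bw_S=\bb_S,\qquad \bx_S>0,\qquad \bw_D\ge\bb_D.
\end{equation}
In particular, $\bx^\top\bA\bx=\bb^\top\bx$.

Now let $\bW$ be symmetric, so that $\dot E=-\|\dot\bx\|^2$ for almost all times. Suppose a steady state admits $\bv\ne0$ supported on $S$ with $\bv^\top\bA\bv\le0$. A small shift along $\bv$ changes $\bx$ and does not raise the energy. If the shifted trajectory converged back, its energy would be constant, hence $\bx$ would be constant too, which is a contradiction. This gives the following well-known facts (compare \cite{hahnloser2003}).

\begin{proposition}
\label{prop:energy}
At every steady state $E=-\frac12\bb^\top\bx=-\frac12\bx^\top\bA\bx$. If $\bW$ is symmetric, every memory with $\bx\neq0$ has positive definite $\bA_{SS}$ and therefore negative energy.
\end{proposition}

To remove all information from the eigenvectors, we keep the one property of the GOE that does not refer to eigenvalues.

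\begin{definition}[invariant weights]
A random real $N\times N$ matrix $\bW$ is invariant if $\bO\bW\bO^\top$ has the same law as $\bW$ for every orthogonal $\bO$.
\end{definition}

GOE, Wishart, Ginibre and Haar orthogonal matrices are invariant at any scale. So is any fixed matrix conjugated by a Haar orthogonal one. The next two examples show how exponential counts do arise.

\begin{example}[special eigenvectors]
\label{ex:pairs}
Let $\bW$ consist of $N/2$ diagonal blocks $\left(\begin{smallmatrix}0&-2\\-2&0\end{smallmatrix}\right)$ and let $\bb=\one$. Each block has the memories $(1,-1)$ and $(-1,1)$, which gives $2^{N/2}$ memories. The eigenvalues are $\pm2$, and the energy is bounded from below because $\bx^\top\bA\bx\ge\|\bx\|^2$ for $\bx\ge0$.
\end{example}

\begin{example}[positive energy]
\label{ex:saddles}
The matrix $\bW=2\bI$ is invariant. For $\bb=-\one$ all $2^N$ vectors with entries $\pm1$ are steady states. Except for $-\one$, they are unstable and have positive energy.
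\end{example}

\section{Consequences of random eigenvectors}
\label{section:consequences}

Throughout this section $\bW$ is invariant and $\bb$ is an arbitrary fixed vector. By conditioning, the results also cover a random bias independent of $\bW$.

\subsection{Comparison with Gaussian noise}

Take a steady state of negative energy and let $\eps=\hx^\top\hw$ be the cosine of the angle between $\bx$ and $\bw=\bA\bx$. Proposition~\ref{prop:energy} gives $\eps>0$. If $\eps=1$, then (\ref{eq:steady}) forces $\bx$ to be a multiple of $\relu(\bb)$.

\begin{definition}[regular steady state]
A steady state is regular if it has negative energy, at least three alive neurons, at least two dead neurons, and $\eps<1$.
\end{definition}

For a regular steady state set $p=N-k-2\ge1$ and $q=k-1\ge1$. Since $0<\eps<1$, there is a unique $m>0$ such that
\begin{equation}
\label{eq:scales}
\eps=\frac{m^2}{a\ell},\qquad a=\sqrt{m^2+p},\qquad \ell=\sqrt{m^2+q}.
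\end{equation}
We define the \emph{noise} $\bxi$ and the \emph{gain} $\theta$ of the state by the first two equations below. The third then follows from (\ref{eq:steady}):
\begin{equation}
\label{eq:noise}
\bxi=a\hx-\ell\hw,\qquad \theta=\ell/\|\bw\|,\qquad a\hx=\relu(\theta\bb+\bxi).
\end{equation}

We also need the value of $\eps$ for a dead set chosen in advance. Fix a set $S$ of $N-k$ neurons and a unit vector $\be$ supported on it. Let $\eps_k$ be the cosine of the angle between $\bx=\bA_{SS}^{-1}\be$ and $\bA\bx$, with $\eps_k=0$ if $\bA_{SS}$ is singular. By invariance its law does not depend on the choice of $S$ and $\be$.

\begin{proposition}
\label{prop:comparison}
Let $\bW$ be invariant, symmetric or not. For all Borel sets $B\subset\R^N$ and $J_2,\dots,J_{N-3}\subset(0,1)$,
\begin{equation}
\label{eq:comparison}
\E\,\#\{\text{regular steady states with }\bxi\in B,\ \eps\in J_k\}
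\le CN^{9/2}\;\Prob\big(\dist(\bz,B)<2\big)\;\max_k\Prob(\eps_k\in J_k),
\end{equation}
where on the left $k$ is the number of dead neurons of the state.

Proof: Appendix~\ref{appendix:comparison}.
\end{proposition}

The idea is as follows. For a fixed alive set, invariance determines the probability of (\ref{eq:steady}) once two angles are known, so the spectrum acts only through the joint law of these angles. Given $\eps$, one angle remains free, and the spectrum can reweight its density only by absolute values of quadratic polynomials. Such a weight cannot produce an exponential gain. This lets us replace the network by the ray $\theta\mapsto\theta\bb+\bz$, which visits at most $N+1$ orthants.

The last factor in (\ref{eq:comparison}) bears on \cite[Proposition 3]{fanaskov2024}, where the dead set is treated as independent of the weights. In a real steady state the weights select it. Inequality (\ref{eq:comparison}) shows that, for the statistic $\eps$, ignoring this selection costs only a polynomial factor.

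\subsection{Capacity}

With $B=\R^N$ and $J_k=(0,1)$, inequality (\ref{eq:comparison}) counts all regular steady states. Every other steady state of negative energy has $|S|\le2$, or $k\le1$, or $S=\{i:b_i>0\}$. There are $O(N^2)$ such sets, and almost surely each carries at most one state of negative energy (Step 1 of Appendix~\ref{appendix:comparison}).

The only possible steady state with $\bx=0$ is $\by=\bb$. If all entries of $\bb$ are positive it does not occur, and every steady state has $\bb^\top\bx>0$. Together with Proposition~\ref{prop:energy}, these remarks answer our question.

\begin{proposition}
\label{prop:capacity}
There is an absolute constant $C$ such that for every $N$, every invariant $\bW$ and every $\bb\in\R^N$:
\begin{enumerate}
\item The expected number of steady states of negative energy is at most $CN^{9/2}$.
\item If $\bW$ is symmetric, the expected capacity is at most $CN^{9/2}$.
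\item If all entries of $\bb$ are positive, the expected number of all steady states is at most $CN^{9/2}$.
\end{enumerate}
\end{proposition}

Thus a random rotation of the weights in Example~\ref{ex:pairs} leaves polynomially many memories, and no other spectrum or fixed bias restores the exponential count.

The third statement does not mention stability. It therefore also applies to the modified systems $\dot{\bu}=\bs{R}(\bu)(\relu(\bW\bu+\bb)-\bu)$ with invertible $\bs{R}$ from \cite[Section 4]{fanaskov2024}, including those with non-symmetric weights. Their steady states are exactly the vectors $\bx$ of (\ref{eq:steady}).

\subsection{Activities and dead neurons}

Proposition~\ref{prop:comparison} also tells us what the memories look like. It suffices to take for $B$ the vectors whose entries do not resemble a Gaussian sample.

\begin{proposition}
\label{prop:profile}
Let $\bW$ be invariant, symmetric or not. With probability at least $1-C\exp(-cN^{1/3})$, every regular steady state satisfies
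\begin{equation*}
\sup_{s\ge0}\left|\frac1N\#\{i:a\widehat{x}_i\le s\}-\frac1N\sum_{i=1}^N\Phi(s-\theta b_i)\right|\le6N^{-1/3},
\end{equation*}
where $a$ and $\theta$ are given by (\ref{eq:scales}) and (\ref{eq:noise}). In particular, its fraction of dead neurons is within $6N^{-1/3}$ of $\frac1N\sum_i\Phi(-\theta b_i)$.

Proof: Appendix~\ref{appendix:profile}.
\end{proposition}

So the shape predicted by the cavity method needs neither Gaussian weights, nor a bound on their norm, nor uniqueness of the steady state. The statement also controls the entries that are exactly zero, which weak convergence does not see \cite[Remark 4]{akjouj2023}. Unlike \cite{akjouj2023}, we do not compute a deterministic limit of $\theta$. Here each steady state has its own gain.

\section{Random associative memories with many steady states}
\label{section:many}

One might suspect that invariant weights always give a single memory, or that random eigenvectors exclude large capacity however the bias is trained. Both guesses are wrong.

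\begin{proposition}
\label{prop:lower}
Each of the following holds for a suitable sequence of symmetric invariant weights:
\begin{enumerate}
\item For a suitable fixed bias, with probability tending to one, the energy is bounded from below and the capacity is at least $\frac1{20}\ln N-2$.
\item For $\bb=\one$, with probability tending to one, there are at least $\lfloor N^{1/4}\rfloor$ steady states of negative energy.
\item For $\bb=(\bI-\bW)\one$ and all large $N$ divisible by $10$, the expected capacity is at least $2^{N/10}$.
\end{enumerate}
Proof: Appendix~\ref{appendix:lower}.
\end{proposition}

By the second point, the largest possible values of the expectations in parts 1 and 3 of Proposition~\ref{prop:capacity} are $N^{\Theta(1)}$. The third point shows that the bias needs only the row sums of the weights to escape the polynomial bound.

\section{Conclusions}

A small spectral radius reduces a $\relu$ memory to one pattern \cite{fanaskov2024}. We have shown that lifting this restriction, even at the price of an unbounded energy, gains at most a polynomial factor by itself. For symmetric weights, exponential capacity requires eigenvectors that carry information about the coordinate axes, or a bias that carries information about the weights.

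Several questions remain open: (i) we do not expect the exponent $9/2$ to be optimal, and for memories our bounds leave the whole range between $\ln N$ and $N^{9/2}$; (ii) the exponential lower bound of Proposition~\ref{prop:lower} is proved only in expectation; (iii) layered weights \cite{krotov2021} are invariant only under rotations within each layer, and our proof does not cover them.

\begin{thebibliography}{99}
\bibitem{akjouj2023} I. Akjouj, W. Hachem, M. Ma\"ida, and J. Najim. Equilibria of large random Lotka--Volterra systems with vanishing species: a mathematical approach. arXiv:2302.07820.
\bibitem{bunin2017} G. Bunin. Ecological communities with Lotka--Volterra dynamics. \emph{Physical Review E}, 95:042414, 2017.
\bibitem{replica2026} Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach. arXiv:2612.36818.
\bibitem{devroye1996} L. Devroye, L. Gy\"orfi, and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.
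\bibitem{fan2022} Z. Fan. Approximate message passing algorithms for rotationally invariant matrices. \emph{Annals of Statistics}, 50, 2022.
\bibitem{fan2021} Z. Fan, S. Mei, and A. Montanari. TAP free energy, spin glasses and variational inference. \emph{Annals of Probability}, 49, 2021.
\bibitem{fanaskov2024} V. Fanaskov and I. Oseledets. Associative memory and dead neurons. arXiv:2410.13866.
\bibitem{gueddari2024} M.-Y. Gueddari, W. Hachem, and J. Najim. Elliptic approximate message passing and an application to theoretical ecology. arXiv preprint, 2024.
\bibitem{hahnloser2003} R. Hahnloser, H. S. Seung, and J.-J. Slotine. Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Computation}, 15, 2003.
\bibitem{hopfield1984} J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS}, 81, 1984.
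\bibitem{krotov2021} D. Krotov. Hierarchical associative memory. arXiv:2107.06446.
\bibitem{krotov2020} D. Krotov and J. Hopfield. Large associative memory problem in neurobiology and machine learning. arXiv:2008.06996.
\bibitem{equilibria2026} On the number of equilibria of random recurrent neural networks. arXiv:2612.43803.
\bibitem{parisi1995} G. Parisi and M. Potters. On the number of metastable states in spin glasses. \emph{Europhysics Letters}, 32, 1995.
\bibitem{ros2023} V. Ros, F. Roy, G. Biroli, and G. Bunin. Quenched complexity of equilibria for asymmetric generalized Lotka--Volterra equations. arXiv:2304.05284.
\bibitem{schneider2008} R. Schneider and W. Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.
\bibitem{tanaka1980} F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. Ising spin glass. \emph{Journal of Physics F}, 10, 1980.
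\bibitem{wainrib2013} G. Wainrib and J. Touboul. Topological and dynamical complexity of random neural networks. arXiv:1210.5082.
\bibitem{waugh1990} F. R. Waugh, C. M. Marcus, and R. M. Westervelt. Fixed-point attractors in analog neural computation. \emph{Physical Review Letters}, 64, 1990.
\bibitem{wendel1962} J. G. Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica}, 11, 1962.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:comparison}: comparison with Gaussian noise}
\label{appendix:comparison}

We bound the contribution of one alive set $S$ and then sum over $S$.

\paragraph{Step 1: one candidate and two angles.}
Negative energy requires $\bb_S\ne0$, so we assume this and put $\be=\bb_S/\|\bb_S\|$. The law of $\bA_{SS}$ is invariant under orthogonal conjugation. On the event that $\bA_{SS}$ is singular, its range is therefore a uniformly rotated proper subspace, which almost surely misses $\bb_S$. Hence, almost surely, the only possible steady state with alive set $S$ is given by
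\begin{equation*}
\bx=\bA_{SS}^{-1}\bb_S,\qquad \bw=\bA\bx.
\end{equation*}
From now on $\bx,\bw$ and $\eps=\hx^\top\hw$ refer to this candidate, whether or not it satisfies the inequalities in (\ref{eq:steady}). We assume $p=|S|-2\ge1$ and $q=k-1\ge1$, so that $N=p+q+3\ge5$. Let $\Omega$ be the event that $\bA_{SS}$ is invertible and $0<\eps<1$. By definition $\Prob(\Omega,\ \eps\in J_k)=\Prob(\eps_k\in J_k)$.

On $\Omega$ we can write
\begin{equation}
\label{eq:angles}
\hx=\cos\alpha\,\be+\sin\alpha\,\bu,\qquad \hw=\cos\gamma\,\be+\sin\gamma\,\bv,\qquad \cos\alpha\cos\gamma=\eps,
\end{equation}
where $\alpha,\gamma\in[0,\pi/2)$, the unit vector $\bu\perp\be$ is supported on $S$, and the unit vector $\bv$ is supported on $D$.

It is convenient to describe the pair $(\alpha,\gamma)$ by $\eps$ and one more number. Write $\hw=\eps\hx+\sqrt{1-\eps^2}\,\bnu$ with a unit vector $\bnu\perp\hx$. Define $\eta\in[0,\pi/2]$ by $\cos\eta=\|\bnu_S\|$ and put $\zeta=\cot\eta$. Then $\sin\gamma=\sqrt{1-\eps^2}\sin\eta$. Moreover, $\cos\gamma\,\be=\eps\hx+\sqrt{1-\eps^2}\,\bnu_S$ with $\bnu_S\perp\hx$, so $\cos\gamma\sin\alpha=\sqrt{1-\eps^2}\cos\eta$. For $0<\zeta<\infty$ this gives
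\begin{equation}
\label{eq:zeta}
\cos^2\gamma=(\zeta^2+\eps^2)\sin^2\eta,\qquad
\sin^2\alpha=\frac{1-\eps^2}{1+\eps^2/\zeta^2},\qquad
\sin^2\gamma=\frac{1-\eps^2}{1+\zeta^2}.
\end{equation}
We will use the following function, number and measure on $(0,\infty)$:
\begin{equation*}
f_\eps(\zeta)=\Big(1+\frac{\eps^2}{\zeta^2}\Big)^{-p/2}(1+\zeta^2)^{-q/2},\qquad
f_\eps^\star=\max_\zeta f_\eps(\zeta),\qquad
d\mu_\eps=\frac{d\zeta}{(\zeta^2+\eps^2)(1+\zeta^2)}.
\end{equation*}

\paragraph{Step 2: the spectrum enters through a quadratic polynomial.}
We claim that there is a measure $\mathcal{M}$ on pairs $(\eps,P)$, with $P$ a real polynomial of degree at most two, such that for all Borel $\Psi\ge0$
\begin{equation}
\label{eq:law}
\E\big[\Psi(\eps,\zeta);\Omega\big]=\int d\mathcal{M}(\eps,P)\int_0^\infty\Psi(\eps,\zeta)\,|P(\zeta)|\,f_\eps(\zeta)\,d\mu_\eps(\zeta).
\end{equation}

Conjugating $\bA$ by an independent Haar matrix does not change its law. We condition on $\bA$ and move the rotation to the pair $(\R^S,\be)$. So $\bA$ is now fixed, $\R^S$ is replaced by a uniformly random subspace $H$ of dimension $p+2$, and $\be$ is a uniform unit vector in $H$. Let $\bA_H$ be the compression of $\bA$ to $H$.

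If $\bA_H$ is invertible, the direction $\hx$ of $\bA_H^{-1}\be$ has density
\begin{equation}
\label{eq:jacobian}
|\det\bA_H|\,\big/\,\|\bA_H\hx\|^{p+2}
\end{equation}
with respect to the uniform law on the unit sphere of $H$. To see this, apply $\bA_H^{-1}$ to a standard Gaussian vector in $H$ and integrate the resulting density along rays. This is the change of variables behind the Kac--Rice formula.

Consequently, the left side of (\ref{eq:law}) can be computed in the opposite order. We draw $\hx$ uniformly on the unit sphere of $\R^N$, draw a uniform subspace $T\subset\hx^\perp$ of dimension $p+1$, set $H=\R\hx\oplus T$, and insert the weight (\ref{eq:jacobian}). The weight is zero when $\bA_H$ is singular.

Fix $\hx$ with $\bA\hx\ne0$ and $0<\eps<1$. Both $\eps$ and $\bnu$ depend on $\hx$ alone, and $\eta$ is the angle between $\bnu$ and $T$. Inside $\hx^\perp$ the subspace $T$ has dimension $p+1$ and codimension $q+1$. So, before weighting, $\eta$ has density proportional to $\cos^p\eta\,\sin^q\eta$. Almost surely
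\begin{equation*}
T=T_0\oplus\R\bt,\qquad T_0=T\cap\bnu^\perp,\qquad \bt=\cos\eta\,\bnu+\sin\eta\,\bnu',
\end{equation*}
where $\bnu'$ is a unit vector orthogonal to $\hx$, $\bnu$ and $T_0$. Orthogonal maps fixing $\hx$ and $\bnu$ preserve $\eta$ and the law of $T$, and they act transitively on the pairs $(T_0,\bnu')$. Hence this pair is independent of $\eta$ before weighting, and we fix it as well.

Compute $\det\bA_H$ in an orthonormal basis made of $\hx$, a basis of $T_0$, and $\bt$. The determinant is linear in the last row and in the last column, so it is a quadratic form in $(\cos\eta,\sin\eta)$. Thus $\det\bA_H=P(\zeta)\sin^2\eta$, where $\deg P\le2$ and $P$ depends only on $\bA,\hx,T_0,\bnu'$. Also $\|\bA_H\hx\|=\|\bA\hx\|\cos\gamma$. By (\ref{eq:zeta}), the weighted measure of $\eta$ is a constant multiple of
\begin{equation*}
\frac{|P(\zeta)|\sin^2\eta\,\cos^p\eta\,\sin^q\eta}{(\zeta^2+\eps^2)^{(p+2)/2}\sin^{p+2}\eta}\,d\eta
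=|P(\zeta)|\,f_\eps(\zeta)\,d\mu_\eps(\zeta).
\end{equation*}
Integration over $\bA,\hx,T_0,\bnu'$ gives (\ref{eq:law}). In particular, almost surely on $\Omega$ we have $0<\zeta<\infty$ and $\alpha,\gamma>0$.

\paragraph{Step 3: a quadratic weight cannot avoid the maximum of $f_\eps$.}
We prove an inequality of Remez type. For all $0<\eps<1$ and $P(\zeta)=P_0+P_1\zeta+P_2\zeta^2$,
\begin{equation}
\label{eq:remez}
f_\eps^\star\int|P|\,d\mu_\eps\le CN^{3/2}\int|P|\,f_\eps\,d\mu_\eps.
\end{equation}
First we find $\delta\in[N^{-1/2},\sqrt2]$ and an interval $K=[\zeta_1,\zeta_2]$ such that, with $L=\delta\sqrt N\ge1$,
\begin{equation}
\label{eq:interval}
\ln(\zeta_2/\zeta_1)\ge\delta,\qquad \zeta_1\le L\eps,\qquad \zeta_2\ge1/L,\qquad f_\eps\ge cf_\eps^\star\ \text{ on }K.
\end{equation}
If $\eps^2pq\le1$, take $\delta=1$ and $K=[\eps\sqrt p/3,\,1/\sqrt q]$. Then $f_\eps\ge\exp(-5)$ on $K$ while $f_\eps^\star\le1$, and (\ref{eq:interval}) holds.

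Suppose $\eps^2pq>1$. With primes denoting derivatives in $t=\ln\zeta$,
\begin{equation*}
(\ln f_\eps)'=h_1-h_2,\qquad h_1=\frac{p\eps^2}{\zeta^2+\eps^2},\qquad h_2=\frac{q\zeta^2}{1+\zeta^2},\qquad |h_i'|\le2h_i.
\end{equation*}
At the maximum point $\zeta_\star$ the functions $h_1,h_2$ have a common value $\kappa\le N$. Multiplying them gives $\kappa^2=\eps^2pq\,(1-\kappa/p)(1-\kappa/q)$, which forces $\kappa>1/2$. Take $\delta=\kappa^{-1/2}$ and $K=[\zeta_\star,e^\delta\zeta_\star]$. On $K$ we have $|(\ln f_\eps)''|\le C\kappa=C\delta^{-2}$, so $f_\eps\ge cf_\eps^\star$. The inequalities $\kappa\le p\eps^2/\zeta_\star^2$ and $\kappa\le q\zeta_\star^2$ give $1/L\le\zeta_\star\le L\eps$. Again (\ref{eq:interval}) holds.

Next we compare the whole half-line with $K$ for each monomial $\zeta^j$, $j=0,1,2$. In the variable $t$, the measure $\zeta^jd\mu_\eps$ has density within a factor $4$ of
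\begin{equation*}
M_j(\zeta)=\zeta^{j+1}\max(\zeta,\eps)^{-2}\max(\zeta,1)^{-2}.
\end{equation*}
The slope of $\ln M_j$ in $t$ lies in $[-3,3]$. It is at least $1$ for $\zeta<\eps$ and at most $-1$ for $\zeta>1$. By (\ref{eq:interval}), the integral of $M_j\,dt$ is at most $2L^3M_j(\zeta_1)$ to the left of $K$ and at most $2L^3M_j(\zeta_2)$ to the right. Over $K$ it is at least $c\delta\,(M_j(\zeta_1)+M_j(\zeta_2))$. Therefore
\begin{equation}
\label{eq:monomials}
\int_0^\infty\zeta^j\,d\mu_\eps\le CL^3\delta^{-1}\int_K\zeta^j\,d\mu_\eps.
\end{equation}

Finally, cut $K$ into intervals $[\zeta_0,(1+h)\zeta_0]$ with $\delta\le\ln(1+h)\le2\delta$. On each of them the density of $\mu_\eps$ varies by a bounded factor. The coefficients of $Q(s)=P(\zeta_0(1+hs))$ are at most $C\int_0^1|Q|$ in absolute value, by equivalence of norms on quadratic polynomials. Substituting $s=(\zeta/\zeta_0-1)/h$ gives $|P_j|\zeta_0^j\le C\delta^{-2}\int_0^1|Q|$. Summing over the intervals,
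\begin{equation*}
|P_j|\int_K\zeta^j\,d\mu_\eps\le C\delta^{-2}\int_K|P|\,d\mu_\eps.
\end{equation*}
Together with (\ref{eq:monomials}) this yields $\int|P|\,d\mu_\eps\le C(L/\delta)^3\int_K|P|\,d\mu_\eps$. Since $L/\delta=\sqrt N$ and $f_\eps\ge cf_\eps^\star$ on $K$, inequality (\ref{eq:remez}) follows.

Applying (\ref{eq:law}), then (\ref{eq:remez}), then (\ref{eq:law}) again, we obtain
\begin{equation}
\label{eq:moment}
\E\Big[\frac{f_\eps^\star}{f_\eps(\zeta)};\ \Omega,\ \eps\in J_k\Big]\le CN^{3/2}\,\Prob(\eps_k\in J_k).
\end{equation}

\paragraph{Step 4: replacing the network by Gaussian noise.}
We return to the original coordinates. Consider orthogonal maps that preserve $\R^S$ and fix $\be$. Conjugating $\bA$ by such a map preserves its law and the angles $\alpha,\gamma$, and rotates $\bu$ and $\bv$ separately. So, given $\Omega$ and $(\alpha,\gamma)$, the vectors $\bu,\bv$ in (\ref{eq:angles}) are independent and uniform on their spheres.

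Fix $\alpha,\gamma\in(0,\pi/2)$. This fixes $\eps$, $\zeta$, $\|\bw\|=\|\bb_S\|/\cos\gamma$, and the numbers $m,a,\ell,\theta$ of (\ref{eq:scales}) and (\ref{eq:noise}). Let $\mathcal{G}$ be the set of pairs $(\bu,\bv)$ for which (\ref{eq:steady}) holds and $\bxi=a\hx-\ell\hw$ lies in $B$. Let $\pi(\alpha,\gamma)$ be its probability. We claim that
\begin{equation}
\label{eq:pointwise}
\pi(\alpha,\gamma)\le CN^2\,\frac{f_\eps^\star}{f_\eps(\zeta)}\,\omega_S,
\end{equation}
where
\begin{equation*}
\omega_S=\Prob\big(\dist(\bz,B)<2\text{ and }\{i:\vartheta b_i+z_i>0\}=S\text{ for some }\vartheta>0\big).
\end{equation*}

We realize the Gaussian vector as $\bz=r_0\be+r_1\bu-r_2\bv$. Here $\br=(r_0,r_1,r_2)$ is independent of $(\bu,\bv)$ and has density
\begin{equation*}
\rho(\br)\propto r_1^p\,r_2^q\exp(-\|\br\|^2/2),\qquad r_1,r_2>0.
\end{equation*}
The maximum $\rho^\star$ of this density is attained at $(0,\sqrt p,\sqrt q)$. The three coordinates are independent and each has variance at most one, so $\rho^\star\ge c$.

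In the same coordinates $\bxi$ corresponds to the point
\begin{equation*}
\br^\circ=(a\cos\alpha-\ell\cos\gamma,\ a\sin\alpha,\ \ell\sin\gamma),\qquad \|\br^\circ\|^2=a^2+\ell^2-2a\ell\eps=p+q.
\end{equation*}
Hence $\rho(\br^\circ)=\rho^\star F$ with $F=(a\sin\alpha/\sqrt p)^p(\ell\sin\gamma/\sqrt q)^q$. By (\ref{eq:zeta}), for fixed $\eps$ the quantity $F$ is a constant multiple of $f_\eps(\zeta)$. The angles with $\cos\alpha=m/a$ and $\cos\gamma=m/\ell$ have the same $\eps$ and give $F=1$. It follows that
\begin{equation}
\label{eq:F}
F\ge f_\eps(\zeta)/f_\eps^\star.
\end{equation}
This is where the sign of the energy matters: (\ref{eq:scales}) has no solution for $\eps<0$.

Consider the box of volume $N^{-2}$
\begin{equation*}
\mathcal{R}=\big\{\br^\circ+s(\cos\alpha,\sin\alpha,0)+s_1(-\sin\alpha,\cos\alpha,0)+s_2(0,0,1):\ 0\le s\le1,\ 0\le s_1,s_2\le1/N\big\}.
\end{equation*}
On it $r_1\ge(a+s)\sin\alpha$ and $r_2\ge\ell\sin\gamma$. Since $a-\ell\eps=p/a$, for $s_1=s_2=0$ we have
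\begin{equation*}
\|\br\|^2=\|(a+s)\hx-\ell\hw\|^2=p+q+2sp/a+s^2.
\end{equation*}
Nonzero $s_1,s_2$ change this by at most $C$, because $\|\br\|\le\sqrt N+2$ on $\mathcal{R}$. Using $\ln(1+t)\ge t-t^2/2$ and $p\le a^2$, we find
\begin{equation*}
\rho(\br)\ge cF\,(1+s/a)^pe^{-sp/a}\ge cF\qquad\text{on }\mathcal{R}.
\end{equation*}
So the set $\mathcal{Z}$ of vectors $\bz$ with $\br\in\mathcal{R}$ and $(\bu,\bv)\in\mathcal{G}$ has Gaussian measure at least $cN^{-2}F\,\pi(\alpha,\gamma)$.

Every $\bz\in\mathcal{Z}$ has the form $\bxi+s\hx+\bs{d}$ with $\|\bs{d}_S\|,\|\bs{d}_D\|\le1/N$. Let $\bs{\sigma}$ equal $1$ on $S$ and $-1$ on $D$, and put $\bz'=\bz+\bs{\sigma}/N$. Then
\begin{equation*}
\theta\bb+\bz'=(a+s)\hx-\theta(\bw-\bb)+\bs{d}+\bs{\sigma}/N
\end{equation*}
is positive on $S$ and non-positive on $D$, by (\ref{eq:steady}). Also $\|\bz'-\bxi\|\le1+\sqrt2/N+1/\sqrt N<2$. Thus the translate $\mathcal{Z}+\bs{\sigma}/N$ lies in the event that defines $\omega_S$. On $\mathcal{Z}$ we have $\|\bz\|\le\sqrt N+2$, so $\|\bz'\|^2\le\|\bz\|^2+C$, and the translation reduces Gaussian measure by at most a constant factor. We conclude that $\omega_S\ge cN^{-2}F\,\pi(\alpha,\gamma)$, which with (\ref{eq:F}) proves (\ref{eq:pointwise}).

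\paragraph{Step 5: summation.}
By (\ref{eq:pointwise}) and (\ref{eq:moment}), the probability that $S$ is the alive set of a state counted in (\ref{eq:comparison}) is
\begin{equation*}
\E\big[\pi(\alpha,\gamma);\ \Omega,\ \eps\in J_k\big]\le CN^{7/2}\,\omega_S\,\Prob(\eps_k\in J_k).
\end{equation*}
As $\vartheta$ increases, each index enters or leaves the set $\{i:\vartheta b_i+z_i>0\}$ at most once. For every $\bz$ this set therefore takes at most $N+1$ values, and
\begin{equation*}
\sum_S\omega_S\le(N+1)\,\Prob\big(\dist(\bz,B)<2\big).
\end{equation*}
The last two displays give (\ref{eq:comparison}).

\section{Proof of Proposition~\ref{prop:profile}: rectified Gaussian activities}
\label{appendix:profile}

Put $h=N^{-1/3}$ and, for $\bxi\in\R^N$,
\begin{equation*}
\Delta(\bxi)=\sup_{\vartheta,s\in\R}\left|\frac1N\#\{i:\vartheta b_i+\xi_i\le s\}-\frac1N\sum_i\Phi(s-\vartheta b_i)\right|.
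\end{equation*}
The points $(b_i,z_i)$ are independent, and half-planes cut at most $(N+1)^3$ subsets out of $N$ points. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{devroye1996}, whose symmetrization proof uses only independence, gives
\begin{equation*}
\Prob(\Delta(\bz)>h)\le8(N+1)^3\exp(-Nh^2/32).
\end{equation*}
If $\|\bxi-\bz\|<2$, at most $4/h^2=4hN$ coordinates of the two vectors differ by more than $h$. Since $\Phi$ is $1$-Lipschitz, $\Delta(\bxi)\le\Delta(\bz)+5h$.

Apply Proposition~\ref{prop:comparison} with $B=\{\Delta>6h\}$ and $J_k=(0,1)$. The probability that some regular steady state has $\Delta(\bxi)>6h$ is at most $CN^{9/2}\Prob(\Delta(\bz)>h)\le C\exp(-cN^{1/3})$. It remains to note that, by (\ref{eq:noise}), for $s\ge0$ the inequalities $a\widehat{x}_i\le s$ and $\theta b_i+\xi_i\le s$ are equivalent.

\section{Proof of Proposition~\ref{prop:lower}: lower bounds}
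\label{appendix:lower}

The three constructions are independent, and their notation is local.

\paragraph{1. Logarithmic capacity with weights of rank one.}
Let $m=\lfloor\frac1{20}\ln N\rfloor$ and $\beta=\frac1N\lfloor\frac N{2m}\rfloor$. For each $j=1,\dots,2m$ give $\beta N$ neurons the bias $(-100)^j$, and give the remaining neurons bias zero. Take $\bW=\kappa\,\bz\bz^\top/N$ with $1/\kappa=1/2+\beta/4$.

Write $\by=\bb+\tau\bz+\br$ with $\br\perp\bz$. Dynamics (\ref{eq:dynamics}) becomes
\begin{equation*}
\dot\br=-\br,\qquad \dot\tau=h(\tau)+O(\|\br\|),\qquad h(\tau)=\frac\kappa N\sum_iz_i\relu(b_i+\tau z_i)-\tau.
\end{equation*}
The function $h$ is piecewise linear, and almost surely none of its slopes vanishes. Hence every zero at which $h$ passes from positive to negative values gives a memory.

For $\tau>0$, Gaussian integration by parts gives $\E h(\tau)=\kappa\tau(\phi(\tau)-1/\kappa)$ with $\phi(\tau)=\frac1N\sum_i\Phi(b_i/\tau)$. At the points $\tau_j=100^j/10$, $j=1,\dots,2m$,
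\begin{equation*}
\phi(\tau_j)=\frac12+\beta\sum_{i=1}^{2m}(-1)^i\Big(\Phi(10\cdot100^{i-j})-\frac12\Big).
\end{equation*}
Replacing the bracket by $1/2$ for $i\ge j$ and by $0$ for $i<j$ changes the sum by less than $0.05$. So the sum is within $0.05$ of $1/2$ for even $j$ and of $0$ for odd $j$. Therefore $(-1)^j\E h(\tau_j)\ge\kappa\tau_j\beta/5\ge\beta$.

The variance of $h(\tau_j)$ is at most $C\,100^{4m}/N\le CN^{-0.07}$, while $\beta\ge c/\ln N$. By Chebyshev's inequality, with probability tending to one, $h(\tau_j)$ has sign $(-1)^j$ for all $j$. This gives $m-1$ memories.

Finally, for $\bx\ge0$ we have $(\bz^\top\bx)^2\le\|\bx\|^2\max_\pm\|\relu(\pm\bz)\|^2$. With probability tending to one, $\max_\pm\|\relu(\pm\bz)\|^2/N\le1/2+\beta/8<1/\kappa$. Then $\bx^\top\bA\bx$ is at least a positive multiple of $\|\bx\|^2$ for $\bx\ge0$, and the energy is bounded from below.

\paragraph{2. Polynomially many steady states.}
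Let $r=\lfloor N^{1/4}\rfloor$, $\phi(s)=\Phi(1/s)$ and $s_j=1+j/r$ for $j=1,\dots,r$. Let $\bV$ be a standard Gaussian $N\times r$ matrix and take $\bW=\frac1N\bV\operatorname{diag}(1/\phi(s_j))\bV^\top$. For $\bt\in\R^r$ write
\begin{equation*}
\tfrac1N\bV^\top\relu(\one+\bV\bt)=\phi(\|\bt\|)\,\bt+\bs{d}(\bt).
\end{equation*}
By Gaussian integration by parts, the first term on the right is the mean of the left side.

For $\|\bt\|\le3$, the projection of $\bs{d}(\bt)$ on a fixed unit vector is an average of $N$ independent centered variables with bounded subexponential norm. With probability tending to one, $\|\bV\|^2\le4N$, and then $\bs{d}$ is $C$-Lipschitz. Bernstein's inequality, a $1/N$-net for $\bt$ and a $1/2$-net for the unit vector show that, with probability tending to one,
\begin{equation}
\label{eq:uniform}
\sup_{\|\bt\|\le3}\|\bs{d}(\bt)\|\le C\sqrt{r\ln N/N}=o(1/r).
\end{equation}

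The vector $\by=\one+\bV\bt$ is a steady state when $(\phi(s_i)-\phi(\|\bt\|))\,t_i=d_i(\bt)$ for all $i$. Fix $j$ and describe $\bt$ by $\bt'=(t_i)_{i\ne j}$ and $s=\|\bt\|$, with $t_j>0$. On the convex compact set $\|\bt'\|\le1/2$, $|s-s_j|\le1/(3r)$, these equations say that $(\bt',s)$ is a fixed point of the map
\begin{equation*}
t_i\mapsto\frac{d_i(\bt)}{\phi(s_i)-\phi(s)}\quad(i\ne j),\qquad s\mapsto\phi^{-1}\Big(\phi(s_j)-\frac{d_j(\bt)}{t_j}\Big).
\end{equation*}
Here $t_j\ge1/2$, and $|\phi(s_i)-\phi(s)|\ge c/r$ because $\phi'\le-c$ on $[1,3]$. By (\ref{eq:uniform}) this continuous map sends the set into itself, so Brouwer's theorem gives a fixed point.

Different $j$ give different $\|\bt\|$, and $\bV$ is almost surely injective. We obtain $r$ steady states. They have negative energy because $\bb=\one$.

\paragraph{3. Exponential capacity with a bias tied to the weights.}
Let $k=N/10$ and let $\bG$ be a standard Gaussian $N\times k$ matrix with rows $\bs{g}_i$. For $\delta>0$ take
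\begin{equation*}
\bA=(\delta\bI-\bG\bG^\top)^{-1},\qquad \bW=\bI-\bA,\qquad \bb=\bA\one.
\end{equation*}
For a set $D$ of $k$ neurons let $\bG_D$ be the square matrix formed by the corresponding rows, and put $\bu=\bG_D^{-1}\one$. Call $D$ \emph{good} if $(\bG_D\bG_D^\top)^{-1}\one>0$ and $\bs{g}_i^\top\bu<1$ for all $i\notin D$.

For a good $D$ put $\bv=(\bG_D\bG_D^\top-\delta\bI)^{-1}\one$, supported on $D$, and $\bx=\one+\bA^{-1}\bv$. Then $\bx_D=0$ and $\bA\bx=\bb+\bv$. For small $\delta$ we have $\bv_D>0$ and $\bx_S>0$, since $x_i\to1-\bs{g}_i^\top\bu$ for $i\in S$. So $\by=\bx-\bv$ is a steady state without zero entries.

The matrix $\bA^{-1}$ has at least $N-k$ positive eigenvalues, and for small $\delta$ its block on $D$ is negative definite. By additivity of inertia, the Schur complement of that block is positive definite. This complement equals $(\bA_{SS})^{-1}$. The Jacobian of (\ref{eq:dynamics}) at $\by$ is block triangular with diagonal blocks $-\bA_{SS}$ and $-\bI$, so $\by$ is a memory. By Fatou's lemma as $\delta\to0$, it remains to show that $\binom Nk\Prob(D\text{ is good})>2^k$.

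The hyperplane through the points $\bs{g}_j$, $j\in D$, has distance $h=1/\|\bu\|$ from the origin. Its closest point to the origin is $\bu/\|\bu\|^2$. The first condition for goodness says that this point lies inside the simplex spanned by the $\bs{g}_j$. Given $\bG_D$, the second condition has probability $\Phi(h)^{N-k}$.

We use the affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{schneider2008}. It states that, if $k$ points of $\R^k$ are described by their hyperplane and their positions in it, the Jacobian is a constant times the volume of their simplex. Measure the positions $\bt_j\in\R^{k-1}$ from the closest point, so that $\|\bs{g}_j\|^2=h^2+\|\bt_j\|^2$. Then $h$ has density proportional to $\exp(-kh^2/2)$ on $(0,\infty)$. It is independent of the $\bt_j$, whose law is standard Gaussian weighted by the volume of the simplex.

Now flip signs as in \cite{wendel1962}. Let $\lambda_j$ be the signed maximal minors of the matrix with columns $\bt_j$, so that $\sum_j\lambda_j\bt_j=0$. For signs $\sigma_j$, the simplex with vertices $\sigma_j\bt_j$ has volume proportional to $|\sum_j\sigma_j\lambda_j|$. It contains zero exactly when all $\sigma_j\lambda_j$ have the same sign. This happens for two of the $2^k$ sign choices, and these two have the largest volume. So the first condition has probability at least $2^{1-k}$, independently of $h$.

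Let $h_0=\Phi^{-1}(0.9)<1.29$, so that $\exp(-h_0^2/2)>0.43$ and $\Prob(h\ge h_0)\ge0.43^k$ for large $k$. Since $k$ is the mode of the binomial distribution with parameters $N$ and $0.1$, we have $\binom Nk\,0.1^k\,0.9^{N-k}\ge1/(N+1)$. Altogether, for large $N$,
\begin{equation*}
\binom Nk\Prob(D\text{ is good})\ge\binom Nk\,2^{1-k}\,0.43^k\,0.9^{N-k}\ge\frac{2.15^k}{N+1}>2^k.
\end{equation*}

\end{document}
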